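# An inertial projection algorithm for split feasibility problems in $p$-uniformly convex Banach spaces under an operator-dependent condition on the resolvent parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we look for a fixed point $x$ of a Bregman weak relatively nonexpansive mapping such that $Ax$ is a zero of a maximal monotone operator. Here $A$ is a bounded linear operator between $p$-uniformly convex and uniformly smooth Banach spaces, and a solution is assumed to exist. The $n$th iteration evaluates one resolvent, with parameter $r_n$ from a prescribed nonincreasing sequence. Suppose that the Kolmogorov widths of $A$ are $O(\omega_n)$, where $\{\omega_n\}$ is positive and nonincreasing and $\omega_n=O(\omega_{2n})$. We construct an inertial projection algorithm which converges strongly whenever $\sum r_n/\omega_n^{p-1}=\infty$. It uses subspaces realizing the width bound, but not the norm of $A$. In particular, every compact $A$ admits some summable parameter sequences. In Hilbert spaces ($p=2$), if the singular values of $A$ satisfy $0<\sigma_n=O(\sigma_{2n})$, we prove that a deterministic method solving all such problems exists if and only if $\sum r_n/\sigma_n=\infty$.

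*Keywords:* split feasibility problem, metric resolvent, Bregman projection, Kolmogorov widths, singular values, strong convergence.

*2020 MSC:* 47H05, 47H09, 47J25, 47B06, 65J15.

## 1. Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $C\subset E_1$ and $Q\subset E_2$ be non-empty closed convex sets. The Split Feasibility Problem (SFP) of Censor and Elfving [5] reads:
$$\text{Find } x\in C \text{ such that } Ax\in Q. \tag{1.1}$$
In Hilbert spaces, its standard solver is the CQ algorithm of Byrne [4]. Given a mapping $T:C\to C$ and a maximal monotone operator $B:E_2\to2^{E_2^*}$, we consider the more general problem
$$\text{Find } x\in F(T) \text{ such that } 0\in B(Ax), \tag{1.2}$$
whose solution set is denoted by $\Gamma$. Problems of this type have been treated in Banach spaces by Takahashi [22], Suantai et al. [21] and Nakajo [13], among others.

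In 2022, Owolabi, Taiwo, Jolaoso and Mewomo [16] proposed the following method for (1.2), written in the notation of Section 2:
$$\begin{cases}
w_n=J_1^{-1}[J_1x_n+\theta_n(J_1x_n-J_1x_{n-1})],\\
v_n=\Pi_CJ_1^{-1}[J_1w_n-\mu_nA^*J_2(I-Q^B_{r_n})Aw_n],\\
u_n=J_1^{-1}[\alpha_nJ_1v_n+(1-\alpha_n)J_1Tv_n],\\
C_n=\{u:\Delta_p(u,u_n)\le\Delta_p(u,w_n)\},\\
H_n=\{u:\langle J_1x_1-J_1x_n,x_n-u\rangle\ge0\},\\
x_{n+1}=\Pi_{C_n\cap H_n}x_1.
\end{cases}\tag{1.3}$$
The step size $\mu_n$ is computed without $\|A\|$. They stated the following result.

**Theorem 1.1** ([16, Theorem 3.4]). *Assume that $E_1,E_2$ are $p$-uniformly convex and uniformly smooth, $T$ is Bregman weak relatively nonexpansive and $\Gamma\ne\emptyset$. If $\theta_n\in(0,1)$, $0<\liminf\alpha_n\le\limsup\alpha_n<1$ and $r_n>0$, then (1.3) converges strongly to $\Pi_\Gamma x_1$.*

The proof in [16] divides a vanishing residual by $r_n$, so it tacitly keeps $r_n$ away from zero. Some restriction is indeed needed (Example 4.1). The other published proofs for (1.2) in Banach spaces that we know also use a fixed resolvent or parameters bounded away from zero. Yet vanishing parameters do occur: the first experiment in [16] takes $r_n=1/(2n)$.

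For a single inclusion in a Hilbert space, Brézis and Lions [2] proved weak convergence of the proximal point algorithm when $\sum r_n^2=\infty$. Lions [10] obtained weak convergence of its averages when $\sum r_n=\infty$. More recently, thresholds for particular viscosity iterations with vanishing parameters were studied in [25].

These results lead us to ask how fast $r_n$ may decrease in (1.2). We show that the answer depends on $A$, and that the classical condition $\sum r_n=\infty$ is not necessary when $A$ is compact. For nonincreasing $\{r_n\}$, our results are as follows.

1. Let the spaces, $T$ and $\Gamma$ be as in Theorem 1.1. Let the Kolmogorov widths of $A$ be $O(\omega_n)$, where $\{\omega_n\}$ is positive and nonincreasing and $\omega_n=O(\omega_{2n})$. Then Algorithm 3.2 converges strongly to $\Pi_\Gamma x_1$ provided that
$$\sum_{n=1}^\infty\frac{r_n}{\omega_n^{p-1}}=\infty$$
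(Theorem 3.8). The choice $\omega_n\equiv1$ is available for every $A$. The inertial parameters may be any bounded real sequence, and smoothness of $E_2$ need not be uniform.

2. In Hilbert spaces with $p=2$, if the singular values of $A$ satisfy $0<\sigma_n=O(\sigma_{2n})$, the resulting condition $\sum r_n/\sigma_n=\infty$ is exact. When it fails, no deterministic method using one resolvent per iteration solves all problems (1.2), even weakly (Theorem 3.9 and Corollary 3.11).

Our algorithm is more expensive than (1.3). It retains earlier half-spaces, and it exploits compactness through finite-dimensional integrals. We make no claim about its running time, or about optimality of the condition outside the Hilbert case.

Several ingredients are borrowed. The outer iteration is the shrinking projection method [23] with the cuts of Solodov and Svaiter [20]; see [1] for its use without demiclosedness. Shifted cuts appear in finitely convergent methods such as [6]. Our evaluation points adapt the centre of gravity method [9, 15], and Lemma 3.3 is a variant of Grünbaum's inequality [7, 12]. Lemma 3.4 rests on an entropy estimate of Lorentz [11]. The necessity proof uses the resisting oracle technique of [14], applied in [8, 17] to finite-horizon bounds for proximal and fixed point methods.

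## 2. Preliminaries

This section collects the notation and the known facts used below. Throughout, $2\le p<\infty$ and $\frac1p+\frac1q=1$. The closed ball with centre $c$ and radius $\rho$ is written $\mathbb B(c,\rho)$.

If $E$ is $p$-uniformly convex, there is $\gamma>0$ such that (see [24])
$$\Big\|\frac{x+y}2\Big\|^p\le\frac12\|x\|^p+\frac12\|y\|^p-\gamma\|x-y\|^p,\qquad x,y\in E. \tag{2.1}$$
The metric projection $P_D$ onto a non-empty closed convex set $D\subset E$ is then single-valued and continuous.

Suppose that $E$ is also smooth. Its duality mapping $J$ is determined by $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$, and is a bijection onto $E^*$. If $E$ is uniformly smooth, both $J$ and $J^{-1}$ are norm continuous. We write $J_1,J_2$ for the duality mappings of $E_1,E_2$.

The Bregman distance and the Bregman projection are
$$\Delta_p(u,x)=\frac1p\|u\|^p-\langle Jx,u\rangle+\frac1q\|x\|^p,\qquad \Pi_Dx=\operatorname*{argmin}_{u\in D}\Delta_p(u,x).$$
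They have the following standard properties (see, e.g., [19]), where $\tau>0$ is a constant and $\alpha\in[0,1]$:
$$\tau\|u-x\|^p\le\Delta_p(u,x), \tag{2.2}$$
$$\Delta_p(u,\Pi_Dx)+\Delta_p(\Pi_Dx,x)\le\Delta_p(u,x)\qquad(u\in D), \tag{2.3}$$
$$\Delta_p\big(u,J^{-1}[\alpha Jx+(1-\alpha)Jy]\big)\le\alpha\Delta_p(u,x)+(1-\alpha)\Delta_p(u,y). \tag{2.4}$$
Note that $\Delta_p(u,x)-\Delta_p(u,y)$ is a continuous affine function of $u$.

**Definition 2.1.** A mapping $T:C\to C$ with $F(T)\neq\emptyset$ is *Bregman weak relatively nonexpansive* if

(i) $\Delta_p(u,Tx)\le\Delta_p(u,x)$ for all $u\in F(T)$ and $x\in C$;

(ii) $v_n\in C$, $v_n\to x$ and $\|v_n-Tv_n\|\to0$ imply $x\in F(T)$.

For such a mapping, $F(T)=\{u\in C:\Delta_p(u,Tx)\le\Delta_p(u,x)\text{ for all }x\in C\}$, which is closed and convex.

Let $B:E\to2^{E^*}$ be maximal monotone and $r>0$. By the surjectivity theorem of Browder [3] and the strict monotonicity of $J$, each $z\in E$ determines a unique $y$ such that
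$$r^{-1}J(z-y)\in By. \tag{2.5}$$
The mapping $Q_r^B:z\mapsto y$ is the *metric resolvent*. The set $B^{-1}(0)$ is closed and convex, and hence so is $\Gamma$.

**Definition 2.2.** The *Kolmogorov widths* of $A$ are
$$d_n(A)=\inf_{X\subset E_2,\ \dim X<n}\ \sup_{\|u\|\le1}\operatorname{dist}(Au,X).$$
When $E_1,E_2$ are Hilbert spaces, the *singular values* of $A$ are
$$\sigma_n=\sup_{F\subset E_1,\ \dim F=n}\ \min_{u\in F,\ \|u\|=1}\|Au\|.$$

The operator $A$ is compact if and only if $d_n(A)\to0$. For a compact operator between Hilbert spaces, the $\sigma_n$ are the usual singular values. For a noncompact one, $\inf_n\sigma_n>0$.

**Lemma 2.3** ([18]). *If $f:\mathbb R^k\times\mathbb R\to[0,\infty)$ is log-concave and each $f(\cdot,\beta)$ is integrable, then $\beta\mapsto\int f(x,\beta)\,dx$ is log-concave.*

We also use the volumetric estimate that a ball of radius $R$ in a $k$-dimensional normed space can be covered by at most $(1+2R/\varepsilon)^k$ balls of radius $\varepsilon$.

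## 3. Main results

In this section, we describe the algorithm, prove its strong convergence, and then show that the parameter condition is exact in Hilbert spaces.

**Assumption 3.1.**

**(A1)** $E_1$ and $E_2$ are $p$-uniformly convex, $E_1$ is uniformly smooth and $E_2$ is smooth. The set $C\subset E_1$ is closed and convex, $A:E_1\to E_2$ is bounded and linear, $T:C\to C$ is Bregman weak relatively nonexpansive, $B:E_2\to2^{E_2^*}$ is maximal monotone, and $\Gamma\ne\emptyset$.

**(A2)** $\{\omega_n\}$ is positive and nonincreasing, $\omega_1=1$, and $\omega_n\le2^a\omega_{2n}$ for some $a\ge0$ and all $n$. Put $\delta_m=\omega_{2^m}$. There are subspaces $\{0\}=X_0\subset X_1\subset\cdots$ of $E_2$ with $\dim X_m<2^m$, and a constant $L>0$, such that
$$\operatorname{dist}(Au,X_m)\le L\delta_m\|u\|\qquad(u\in E_1,\ m\ge0).$$

**(A3)** $r_n>0$, and $\hat r_n=\min_{k\le n}r_k$ satisfies $\sum_n\hat r_n/\omega_n^{p-1}=\infty$.

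**(A4)** $\{\theta_n\}\subset\mathbb R$ is bounded, $\{\alpha_n\}\subset[0,1]$, and $\liminf\alpha_n<1$.

Every $A$ satisfies (A2) with $\omega_n\equiv1$ and $X_m=\{0\}$. More generally, the subspaces in (A2) exist whenever $d_n(A)=O(\omega_n)$. Indeed, choose $Y_l$ with $\dim Y_l<2^l$ and $\operatorname{dist}(Au,Y_l)\le M\delta_l\|u\|$, and take $X_m=Y_0+\dots+Y_{m-1}$ and $L=2^aM$.

From now on, $\gamma$ is the constant in (2.1) for $E_2$. Let $K\subset E_2$ be a non-empty finite-dimensional compact convex set. Let $\pi_K$ be the uniform probability measure on $K$ within its affine hull, which is a point mass if $K$ is a singleton. For $\lambda>0$ and a non-empty closed convex set $V\subset E_2$, define
$$f_V(x)=\exp\Big(-\frac{\operatorname{dist}(x,V)^p}{\gamma\lambda^p}\Big),\qquad Z(V)=\int f_V\,d\pi_K,$$
$$\operatorname{cen}(V;K,\lambda)=\frac1{Z(V)}\int f_V(x)\,P_Vx\,d\pi_K(x). \tag{3.1}$$
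We set $f_\emptyset=0$ and $Z(\emptyset)=0$. The point (3.1) is an average of points of $V$, so it belongs to $V$.

For $m\ge1$, put
$$K_m=\{\xi\in X_m:\operatorname{dist}(\xi,X_l)\le\delta_l\text{ for }0\le l<m\}.$$
This is a symmetric compact convex neighbourhood of $0$ in $X_m$. Finally, fix an integer $\kappa\ge12(a+5)$ and divide the indices into blocks:
$$n_1=1,\qquad n_{m+1}=n_m+\kappa2^m,\qquad I_m=\{n_m,\dots,n_{m+1}-1\}.$$

**Algorithm 3.2.** *Choose $x_0,x_1\in C$. Set $C_1=C$, $i_1=1$ and $S_1=\mathbb B(0,1)\subset E_2$. For $m=1,2,\dots$, perform the following steps.*

**Step 1.** *Compute*
$$s_m=P_{S_m}0,\qquad t_m=\frac{\delta_m}{i_m^2},\qquad c_m=(1-t_m)Ax_{n_m}+t_ms_m,$$
$$\lambda_m=\Big(\frac{t_m\hat r_{n_{m+1}}}{i_m}\Big)^{1/p},\qquad \rho_m=\min\Big\{\frac1{i_m},\ \frac{(2^m\gamma)^{1/p}\lambda_m}{2\delta_m}\Big\}.$$
*For $n_m\le n\le n_{m+1}$, write*
$$V_{m,n}=\{v\in\mathbb B(c_m,\rho_m):\langle b_k,v-y_k\rangle\le-t_m/i_m\ \text{ for } n_m\le k<n\}.$$

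**Step 2.** *For each $n\in I_m$ in turn, let $z_n=\operatorname{cen}(V_{m,n};\,c_m+\rho_mK_m,\,\lambda_m)$ if $V_{m,n}\ne\emptyset$, and $z_n=c_m$ otherwise. Compute*
$$\begin{cases}
y_n=Q^B_{r_n}z_n,\qquad b_n=r_n^{-1}J_2(z_n-y_n),\\
w_n=J_1^{-1}[J_1x_n+\theta_n(J_1x_n-J_1x_{n-1})],\qquad v_n=\Pi_Cw_n,\\
u_n=J_1^{-1}[\alpha_nJ_1v_n+(1-\alpha_n)J_1Tv_n],\\
C_{n+1}=\{u\in C_n:\Delta_p(u,u_n)\le\Delta_p(u,v_n),\ \langle b_n,Au-y_n\rangle\le0\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1.
\end{cases}\tag{3.2}$$

**Step 3.** *Let*
$$S_m'=\{s\in S_m:\langle b_n,s-y_n\rangle\le-1/i_m\ \text{ for all }n\in I_m\}.$$
*If $S_m'\ne\emptyset$, set $i_{m+1}=i_m$ and $S_{m+1}=S_m'$. Otherwise, set $i_{m+1}=i_m+1$ and $S_{m+1}=\mathbb B(0,i_{m+1})$.*

Each iteration evaluates $T$ once and the resolvent once. Neither $\|A\|$ nor $L$ is used. When $X_m=\{0\}$, the centre is simply $P_{V_{m,n}}c_m$.

The sets $S_m$ search for a point showing that the limit of $\{Ax_n\}$ is not a zero of $B$. We shall prove that every such search ends in failure. We begin with two geometric lemmas.

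**Lemma 3.3.** *Let $z=\operatorname{cen}(V;K,\lambda)$, let $g\in E_2^*$ have norm one, and put $V^-=\{v\in V:\langle g,v-z\rangle\le-\lambda\}$. Then $Z(V^-)\le e^{-1/4}Z(V)$.*

**Proof.** Put $V^+=\{v\in V:\langle g,v-z\rangle\ge0\}$. We first show that
$$Z(V^+)\ge e^{-1}Z(V). \tag{3.3}$$
Let $\mu$ be the probability measure $f_V\pi_K/Z(V)$, and let $\varphi(x)=\langle g,P_Vx\rangle$. Then $\int\varphi\,d\mu=\langle g,z\rangle$. For $\beta\in\mathbb R$, set
$$V_\beta=\{v\in V:\langle g,v\rangle\ge\beta\},\qquad H(\beta)=\frac{Z(V_\beta)}{Z(V)},\qquad G(\beta)=\mu\{\varphi\ge\beta\}.$$
The function $(x,\beta)\mapsto\operatorname{dist}(x,V_\beta)^p\in[0,\infty]$ is jointly convex. By Lemma 2.3, $H$ is log-concave. It is also nonincreasing, and it is positive on the compact interval $\varphi(K)$.

If $\varphi(x)\ge\beta$, then $P_Vx\in V_\beta$ and so $f_{V_\beta}(x)=f_V(x)$. Hence $H\ge G$.

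For $0<s<1$, the set $\{\beta:G(\beta)\le s\}$ is a half-line, and the probability that $\varphi$ lies in it is the supremum of $G$ over it. Thus $\mu\{G(\varphi)\le s\}\le s$. Jensen's inequality now gives
$$\log H(\langle g,z\rangle)\ge\int\log H(\varphi)\,d\mu\ge\int\log G(\varphi)\,d\mu\ge\int_0^1\log s\,ds=-1.$$
This proves (3.3).

We may assume that $V^-\neq\emptyset$. Fix $x\in K$. The points $P_{V^+}x$ and $P_{V^-}x$ are at least $\lambda$ apart, and their midpoint lies in $V$. By (2.1),
$$\operatorname{dist}(x,V^+)^p+\operatorname{dist}(x,V^-)^p\ge2\operatorname{dist}(x,V)^p+2\gamma\lambda^p.$$
So the two numbers $f_{V^\pm}(x)/f_V(x)\in[0,1]$ have product at most $e^{-2}$. Since $s+t\le1+st$ for $s,t\in[0,1]$, we get
$$f_{V^+}+f_{V^-}\le(1+e^{-2})f_V.$$
Integrating and using (3.3), we obtain $Z(V^-)\le(1+e^{-2}-e^{-1})Z(V)\le e^{-1/4}Z(V)$. □

**Lemma 3.4.** *If $\xi_0\in\frac12K_m$, then $\pi_{K_m}\big(\mathbb B(\xi_0,\delta_m)\big)\ge2^{-(4a+18)2^m}$.*

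**Proof.** For $\xi\in K_m$, put $\xi^l=P_{X_l}\xi$. Then $\xi=\sum_{l=1}^m(\xi^l-\xi^{l-1})$. With $j=m-l+1$, the $l$th term lies in $X_l$ and has norm at most $2\delta_{l-1}\le2^{aj+1}\delta_m$. The ball of this radius in $X_l$ can be covered by at most
$$\big(1+4\cdot2^{(a+1)j}\big)^{2^l}\le2^{(a+4)j2^{m+1-j}}$$
balls of radius $2^{-j}\delta_m$. Since $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}j2^{-j}=2$, the set $K_m$ is covered by at most $2^{(4a+16)2^m}$ balls of radius $\delta_m$.

One of these balls meets $K_m$ in a set $D$ with $\pi_{K_m}(D)\ge2^{-(4a+16)2^m}$. Fix $d\in D$. By symmetry and convexity, $\xi_0+\frac14(D-d)$ is contained in $K_m\cap\mathbb B(\xi_0,\delta_m)$. Its measure is at least $4^{-2^m}\pi_{K_m}(D)$. □

Next, we check that the algorithm is well defined and treat the fixed point constraint.

**Lemma 3.5.** *Under Assumption 3.1, Algorithm 3.2 is well defined, and*

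(i) *$\Gamma\subset C_n$ for all $n$;*

(ii) *$\{x_n\}$ converges strongly to a point $\bar x\in\bigcap_nC_n$, and $\sum_m\|x_{n_{m+1}}-x_{n_m}\|^p<\infty$;*

(iii) *$\bar x\in F(T)$.*

**Proof.** (i) The sets $S_m$ are non-empty, closed and convex by construction. The sets $V_{m,n}$ and $C_n$ are closed and convex. Let $u\in\Gamma$. By (2.4) and Definition 2.1, $\Delta_p(u,u_n)\le\Delta_p(u,v_n)$. Since $b_n\in By_n$ and $0\in B(Au)$, monotonicity gives $\langle b_n,Au-y_n\rangle\le0$. By induction, $\Gamma\subset C_n$, so all the projections exist.

(ii) For $k\ge n$ we have $x_k\in C_n$. Hence (2.2) and (2.3) give
$$\tau\|x_k-x_n\|^p\le\Delta_p(x_k,x_1)-\Delta_p(x_n,x_1). \tag{3.4}$$
The sequence $\{\Delta_p(x_n,x_1)\}$ is therefore nondecreasing, and by (i) it is bounded by $\Delta_p(\Pi_\Gamma x_1,x_1)$. So $\{x_n\}$ is Cauchy, and its limit lies in every $C_n$. Summing (3.4) over consecutive blocks gives the remaining assertion.

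(iii) Since $\{\theta_n\}$ is bounded and $J_1,J_1^{-1}$ are continuous, $w_n\to\bar x$. From $\bar x\in C_{n+1}$ and (2.3),
$$\Delta_p(\bar x,u_n)\le\Delta_p(\bar x,v_n)\le\Delta_p(\bar x,w_n)\to0.$$
Thus $u_n\to\bar x$ and $v_n\to\bar x$, and
$$(1-\alpha_n)(J_1Tv_n-J_1v_n)=J_1u_n-J_1v_n\to0.$$
Along a subsequence on which $1-\alpha_n$ is bounded away from zero, it follows that $Tv_n\to\bar x$. Definition 2.1(ii) yields $\bar x\in F(T)$. □

The approximation property of $A$ enters through the following estimate.

**Lemma 3.6.** *Under Assumption 3.1, if $S_m'\ne\emptyset$, then*
$$\rho_m\le\max\big\{4L\|x_{n_{m+1}}-x_{n_m}\|,\ 2\|s_{m+1}-s_m\|\big\}.$$

**Proof.** Suppose not, and put
$$v=(1-t_m)Ax_{n_{m+1}}+t_ms_{m+1}.$$
Since $0<t_m\le\delta_m\le1$, we can write
$$v=c_m+\rho_m(Au+d),\qquad \|u\|\le\frac1{4L},\quad\|d\|\le\frac{\delta_m}2. \tag{3.5}$$
Condition (A2) for $X_0$ gives $\|A\|\le L$, so $v\in\mathbb B(c_m,\rho_m)$. For $n\in I_m$, we have $x_{n_{m+1}}\in C_{n+1}$ and $s_{m+1}\in S_m'$. Hence $\langle b_n,v-y_n\rangle\le-t_m/i_m$.

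It follows that $v\in V_{m,n_{m+1}}$. In particular, all the sets $V_{m,n}$ are non-empty, and $b_n\ne0$ for $n\in I_m$. We now estimate $Z(V_{m,n_{m+1}})$ from both sides, where $Z$ is formed with $K=c_m+\rho_mK_m$ and $\lambda=\lambda_m$.

Let $n\in I_m$ and $\ell=\|z_n-y_n\|>0$. Then $\|b_n\|=\ell^{p-1}/r_n$ and $\langle b_n,z_n-y_n\rangle=\|b_n\|\ell$. Every $v'\in V_{m,n+1}$ therefore satisfies
$$\Big\langle\frac{b_n}{\|b_n\|},v'-z_n\Big\rangle\le-\ell-\frac{t_mr_n}{i_m\ell^{p-1}}\le-\ell-\frac{\lambda_m^p}{\ell^{p-1}}\le-\lambda_m.$$
The last inequality follows by considering $\ell\ge\lambda_m$ and $\ell<\lambda_m$ separately. Since $Z$ is monotone under inclusion and $Z\le1$, repeated use of Lemma 3.3 gives
$$Z(V_{m,n_{m+1}})\le e^{-\kappa2^m/4}. \tag{3.6}$$

Now let $\xi_0=P_{X_m}Au$. By (A2), $\|Au-\xi_0\|\le\delta_m/4$. For $l<m$,
$$\operatorname{dist}(\xi_0,X_l)\le\frac{\delta_m}4+\frac{\delta_l}4\le\frac{\delta_l}2.$$
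Thus $\xi_0\in\frac12K_m$. If $\|\xi-\xi_0\|\le\delta_m$, then (3.5) and the definition of $\rho_m$ give
$$\|c_m+\rho_m\xi-v\|^p\le(2\rho_m\delta_m)^p\le2^m\gamma\lambda_m^p.$$
By Lemma 3.4,
$$Z(V_{m,n_{m+1}})\ge e^{-2^m}\,2^{-(4a+18)2^m}. \tag{3.7}$$
Together, (3.6) and (3.7) imply $\kappa/4\le1+(4a+18)\log2<3a+14$. This contradicts $\kappa\ge12(a+5)$. □

**Lemma 3.7.** *Under Assumption 3.1, $i_m\to\infty$ and $y_n\to A\bar x$.*

**Proof.** For $n\in I_{m+1}$, we have $\hat r_n\le\hat r_{n_{m+1}}$ and $n\le\kappa2^{m+2}$. By (A2), the latter gives $\omega_n\ge c\,\delta_m$, with $c>0$ depending only on $a$ and $\kappa$. As $I_{m+1}$ has $\kappa2^{m+1}$ elements, (A3) implies
$$\sum_m2^m\hat r_{n_{m+1}}\delta_m^{1-p}=\infty. \tag{3.8}$$

Suppose that $i_m=i$ for all $m\ge m_0$. For these $m$,
$$\rho_m^p=\min\big\{i^{-p},\ 2^{-p}\gamma\, i^{-3}\,2^m\hat r_{n_{m+1}}\delta_m^{1-p}\big\}.$$
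Hence $\sum\rho_m^p=\infty$ by (3.8).

On the other hand, for $m\ge m_0$ we have $\emptyset\ne S_m'=S_{m+1}\subset S_m\subset\mathbb B(0,i)$. The midpoint of $s_m$ and $s_{m+1}$ lies in $S_m$, so its norm is at least $\|s_m\|$. By (2.1),
$$2\gamma\|s_{m+1}-s_m\|^p\le\|s_{m+1}\|^p-\|s_m\|^p.$$
Thus $\sum\|s_{m+1}-s_m\|^p<\infty$. Lemmas 3.5(ii) and 3.6 now give $\sum\rho_m^p<\infty$, a contradiction. Therefore $i_m\to\infty$.

For $n\in I_m$, we have $z_n\in\mathbb B(c_m,\rho_m)$ and $\|s_m\|\le i_m$. Consequently,
$$\|z_n-Ax_{n_m}\|\le\frac2{i_m}+\frac{\|Ax_{n_m}\|}{i_m^2},$$
and so $z_n\to A\bar x$. Finally, $\bar x\in C_{n+1}$ gives $\langle J_2(z_n-y_n),A\bar x-y_n\rangle\le0$. Hence
$$\|z_n-y_n\|^p\le\langle J_2(z_n-y_n),z_n-A\bar x\rangle\le\|z_n-y_n\|^{p-1}\|z_n-A\bar x\|.$$
It follows that $\|z_n-y_n\|\to0$, and $y_n\to A\bar x$. □

We can now prove the main theorem.

**Theorem 3.8.** *Let Assumption 3.1 hold. Then the sequence $\{x_n\}$ generated by Algorithm 3.2 converges strongly to $\Pi_\Gamma x_1$.*

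**Proof.** By Lemma 3.5, $x_n\to\bar x\in F(T)$. Suppose that $0\notin B(A\bar x)$. By maximality, there are $s\in E_2$, $s^*\in Bs$ and $\eta>0$ with $\langle s^*,s-A\bar x\rangle=-2\eta$. Monotonicity and Lemma 3.7 provide $N$ such that
$$\langle b_n,s-y_n\rangle\le\langle s^*,s-y_n\rangle\le-\eta\qquad(n\ge N). \tag{3.9}$$

Since $i_m\to\infty$, the second alternative in Step 3 occurs infinitely often. We can therefore choose $m$ with
$$S_m=\mathbb B(0,i_m),\qquad n_m\ge N,\qquad i_m\ge\max\{\|s\|,1/\eta\}.$$
By (3.9) and induction, $s\in S_k'$ and $i_k=i_m$ for every $k\ge m$. This contradicts Lemma 3.7. Hence $\bar x\in\Gamma$.

For each $u\in\Gamma\subset C_n$, we have $\Delta_p(x_n,x_1)\le\Delta_p(u,x_1)$. Letting $n\to\infty$ shows that $\bar x=\Pi_\Gamma x_1$. □

We turn to necessity. Let $E_1,E_2$ be Hilbert spaces, and take $p=2$, $C=E_1$ and $T=I$. A *deterministic resolvent method* is any rule of the form
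$$z_n=\Phi_n(y_1,\dots,y_{n-1})\in E_2,\qquad y_n=Q^B_{r_n}z_n,\qquad x_{n+1}=\Psi_n(y_1,\dots,y_n)\in E_1.$$
The maps $\Phi_n$ and $\Psi_n$ are arbitrary. They may depend on $A$ and on the whole sequence $\{r_n\}$, but not on $B$. Algorithm 3.2 is such a method.

**Theorem 3.9.** *Let $E_1,E_2$ be Hilbert spaces and $p=2$. Suppose that $r_n>0$ and $\sigma_n>0$ for all $n$, and that $\sum r_n/\sigma_{3n}<\infty$. For every deterministic resolvent method, there are maximal monotone operators $B_0,B_1$ on $E_2$ such that*

(i) *the method generates the same sequence for $B_0$ and for $B_1$;*

(ii) *the sets $\Gamma_j=A^{-1}(B_j^{-1}(0))$, $j=0,1$, are non-empty and at distance at least $1/\|A\|$ from each other.*

*In particular, for at least one of these operators, the method does not converge weakly to a solution.*

**Proof.** Call a subset of $E_2\times E_2$ *neutral* if $\langle b-b',y-y'\rangle=0$ for any two of its elements $(y,b)$ and $(y',b')$. The affine hull of a neutral set is neutral, because $\sum\varepsilon_k=0$ implies
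$$\Big\langle\sum_k\varepsilon_kb^k,\sum_k\varepsilon_ky^k\Big\rangle=-\frac12\sum_{k,l}\varepsilon_k\varepsilon_l\langle b^k-b^l,y^k-y^l\rangle.$$
Put $\beta_n=\sigma_{3n}$ and $h_n=(r_n/\beta_n)^{1/2}$, so that $\sum h_n^2<\infty$. Fix $f_0\in E_1$ such that $e_0=Af_0$ is a unit vector.

*Construction of the answers.* Suppose that $y_1,\dots,y_{n-1}$ have been chosen. They determine $z_1,\dots,z_n$. Take a $3n$-dimensional subspace of $E_1$ on which $\|Au\|\ge\beta_n\|u\|/2$. In it, choose $f_n$ such that $e_n=Af_n$ is a unit vector and
$$f_n\perp f_1,\dots,f_{n-1},\qquad e_n\perp e_0,\dots,e_{n-1},z_1,\dots,z_n.$$
This is possible because there are only $3n-1$ linear conditions. Note that $\|f_n\|\le2/\beta_n$. Define
$$\hat b_n=-\frac{e_n}{h_n},\qquad \hat y_n=\sum_{k=1}^n\beta_kh_ke_k+\beta_n\sum_{k=1}^{n-1}h_ke_k.$$
For $1\le k<n$,
$$\langle\hat b_k,\hat y_k-\hat y_n\rangle=\beta_n,\qquad\langle\hat b_n,\hat y_n-\hat y_k\rangle=-\beta_n.$$
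Hence the affine hull $G_n$ of $(\hat y_1,\hat b_1),\dots,(\hat y_n,\hat b_n)$ is neutral. It has dimension $n-1$, since the $\hat b_k$ are linearly independent.

By neutrality, the affine map $(y,b)\mapsto y+r_nb$ is injective on $G_n$. Since $\beta_nh_n=r_n/h_n$, it takes values in $Y_{n-1}=\operatorname{span}\{e_1,\dots,e_{n-1}\}$. Comparing dimensions, it maps $G_n$ onto $Y_{n-1}$.

Write $z_n=\xi e_0+z'+w$, with $z'\in Y_{n-1}$ and $w\perp e_0,\dots,e_{n-1}$. Let $t=P_{[0,1]}\xi$, and let $(y,b)\in G_n$ satisfy $y+r_nb=z'$. We choose the answer
$$y_n=te_0+y+w,\qquad\text{so that}\qquad\frac{z_n-y_n}{r_n}=\frac{\xi-t}{r_n}e_0+b. \tag{3.10}$$
Every $e_k$ with $k\ge n$ is orthogonal to $z_n$ and to $e_0,\dots,e_{n-1}$. Thus $w$ belongs to $W=\{e_k:k\ge0\}^\perp$.

*Construction of the operators.* Let $G=\bigcup_nG_n$, and let $N_{[0,1]}$ denote the normal cone operator of $[0,1]$. The set
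$$M=\{(te_0+y+w,\ \nu e_0+b):\ t\in[0,1],\ \nu\in N_{[0,1]}(t),\ (y,b)\in G,\ w\in W\}$$
is monotone. By (3.10), it contains every pair $(y_n,(z_n-y_n)/r_n)$.

The orthogonal series
$$h=\sum_{k\ge1}h_ke_k,\qquad f=\sum_{k\ge1}\beta_kh_kf_k$$
converge, since $\|\beta_kh_kf_k\|\le2h_k$. Put $\zeta=Af=\sum_{k\ge1}\beta_kh_ke_k$. For every $k$, we have $\langle\hat b_k,\hat y_k-\zeta\rangle=0$ and $\langle\hat b_k,h\rangle=-1$. So the pairs $(\hat y_k,\hat b_k)$ together with $(\zeta,0)$ form a neutral set. Passing to affine hulls, we obtain
$$\langle b,y-\zeta\rangle=0,\qquad\langle b,h\rangle=-1\qquad\text{for all }(y,b)\in G. \tag{3.11}$$

For $j\in\{0,1\}$, adjoin to $M$ the three pairs
$$(je_0+\zeta,\ 0),\qquad(je_0+\zeta+h,\ \pm e_0). \tag{3.12}$$
Their monotonicity products with each other vanish, because $h\perp e_0$. By (3.11), their products with an element of $M$ are, respectively,
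$$\nu(t-j)\ge0\qquad\text{and}\qquad\nu(t-j)\mp(t-j)+1\ge0.$$
The enlarged set is therefore monotone. Let $B_j$ be a maximal monotone extension of it.

By (2.5), $Q^{B_j}_{r_n}z_n=y_n$ for all $n$, so (i) follows by induction. The first pair in (3.12) shows that $jf_0+f\in\Gamma_j$. If $x\in\Gamma_j$, monotonicity against the other two pairs gives $\langle Ax,e_0\rangle=j$. This proves (ii). □

We record two consequences.

(i) Compactness of $A$ always makes room for summable parameters.

**Corollary 3.10.** *Let $E_1,E_2$ be as in* (A1), *and let $A\ne0$ be compact. There are data as in* (A2) *and a positive nonincreasing sequence with $\sum r_n<\infty$ for which Algorithm 3.2 converges strongly to $\Pi_\Gamma x_1$ whenever* (A1) *and* (A4) *hold.*

*If instead $A$ is a noncompact operator between Hilbert spaces, $p=2$ and $\sum r_n<\infty$, then no deterministic resolvent method converges weakly to a solution for every $B$ with $\Gamma\neq\emptyset$.*

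**Proof.** Put $\omega_n=\|A\|^{-1}\sup_kd_k(A)\min\{1,k/n\}$. This sequence decreases to zero, and
$$\omega_1=1,\qquad\omega_n\le2\omega_{2n},\qquad d_n(A)\le\|A\|\omega_n.$$
Hence (A2) can be satisfied. Choose $N_1<N_2<\cdots$ with $\omega_{N_j}^{p-1}\le2^{-j}$, and let
$$r_n=\sum_{j:\ 2N_j\ge n}\frac{2^{-j}}{N_j}.$$
This sequence is positive and nonincreasing, and $\sum r_n=2$. For each $j$, the $j$th summand contributes at least $1$ to $\sum r_n/\omega_n^{p-1}$ over the indices $N_j<n\le2N_j$. So (A3) holds and Theorem 3.8 applies.

The second assertion follows from Theorem 3.9, since $\inf\sigma_n>0$. □

(ii) In Hilbert spaces, the two theorems match.

**Corollary 3.11.** *Let $E_1,E_2$ be Hilbert spaces and $p=2$. Suppose that $0<\sigma_n\le2^a\sigma_{2n}$ for some $a\geq 0$ and all $n$, and let $\{r_n\}$ be positive and nonincreasing. The following are equivalent.*

(a) $\displaystyle\sum_{n=1}^\infty\frac{r_n}{\sigma_n}=\infty$.

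(b) *For suitable data in* (A2), *Algorithm 3.2 converges strongly to $P_\Gamma x_1$ whenever* (A1) *and* (A4) *hold.*

(c) *For $C=E_1$ and $T=I$, some deterministic resolvent method converges weakly to a point of $\Gamma$ for every maximal monotone $B$ with $\Gamma\ne\emptyset$.*

**Proof.** Assume (a). If $A$ is compact, take $\omega_n=\sigma_n/\sigma_1$, and let $X_m$ be spanned by the first $2^m-1$ left singular vectors. If $A$ is not compact, then $\inf\sigma_n>0$, and we take $\omega_n\equiv1$ and $X_m=\{0\}$. In both cases (A2) and (A3) hold, so Theorem 3.8 gives (b).

Clearly (b) implies (c). Finally, $\sigma_n\le4^a\sigma_{4n}\le4^a\sigma_{3n}$. If (a) fails, then $\sum r_n/\sigma_{3n}<\infty$, and (c) fails by Theorem 3.9. □

## 4. Examples

We give two examples, both worked out analytically. The first compares Algorithm 3.2 with (1.3).

**Example 4.1.** Let $E_1=E_2=C=\mathbb R$, $p=2$, $A=T=I$ and $B=\partial|\cdot|$, so that $\Gamma=\{0\}$. Take
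$$x_0=x_1=1,\qquad\theta_n=\frac12,\qquad r_n=\frac1{16n^2}.$$
In (1.3), as long as $w_n>r_n$, we have $Q^B_{r_n}w_n=w_n-r_n$, and the rule [16, (3.25)] gives $\mu_n=2$. Then $u_n=v_n=w_n-2r_n$ and $x_{n+1}=w_n-r_n$.

The decrements $\varepsilon_n=x_{n-1}-x_n$ thus satisfy $\varepsilon_1=0$ and $\varepsilon_{n+1}=\varepsilon_n/2+r_n$. Their partial sums are at most $2\sum r_n<1/4$. By induction, $x_n>3/4$ and $w_n>5/8>r_n$ for all $n$. Hence (1.3) does not converge to the solution, and Theorem 1.1 needs a hypothesis on $\{r_n\}$.

For the same data, (A2) and (A3) hold with $\omega_n=1/n$ and $X_m=\mathbb R$ for $m\ge1$. Algorithm 3.2 therefore converges to $0$.

**Example 4.2.** Let $E_1=E_2=L^s[0,1]$ with $1<s<\infty$ and $p=\max\{s,2\}$, and let
$$(Au)(t)=\int_0^tu(t')\,dt'.$$
For $m\ge1$, let $X_m$ consist of the step functions on $2^{m-1}$ equal intervals. Replacing $Au$ on each interval by its value at the left endpoint and applying Hölder's inequality, we find
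$$\operatorname{dist}(Au,X_m)\le2^{1-m}\|u\|.$$
Since also $\|A\|\le1$, condition (A2) holds with $\omega_n=1/n$. For nonincreasing parameters, Theorem 3.8 applies whenever $\sum n^{p-1}r_n=\infty$. This includes $r_n=n^{-p}$.

For $s=2$, the singular values are $\sigma_n=2/((2n-1)\pi)$, so by Corollary 3.11 the condition $\sum nr_n=\infty$ is exact. Thus Algorithm 3.2 solves every consistent problem (1.2) with this $A$ when $r_n=1/(n^2\log(n+1))$. No deterministic resolvent method does so when $r_n=1/(n^2\log^2(n+1))$.

## 5. Conclusion

We have proved strong convergence of an inertial projection algorithm for problem (1.2) in $p$-uniformly convex spaces, under a condition that weighs the resolvent parameters against the Kolmogorov widths of $A$. The condition covers parameters bounded away from zero for every $A$, and it allows some summable sequences for every compact $A$. In Hilbert spaces, for nonincreasing parameters and singular values with $0<\sigma_n=O(\sigma_{2n})$, it becomes $\sum r_n/\sigma_n=\infty$ and is necessary for all deterministic resolvent methods. We have not determined the exact condition for $p>2$, for rapidly decaying singular values, or for randomized methods.
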